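\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xcolor,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\half}{\tfrac12}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\huge \bf Coloring Forests with Small Machines}

\vspace{1cm}
\begin{minipage}{13.5cm}
\begin{center}\textbf{Abstract}\end{center}
We determine how much local memory is needed to 3-color constant-degree forests quickly in the Massively Parallel Computation (\mpc) model. With local memory $S\ge\log n$, every algorithm that 3-colors forests of maximum degree 150 with high probability takes $\Omega(\sqrt{\log_S n})$ rounds. The bound is unconditional, allows any global memory, and extends to any constant number of colors for a larger constant degree. For every constant degree and $S\ge\log^9 n$, we give a randomized algorithm that takes $O(\sqrt{\log_S n}+\log\log n)$ rounds with linear global memory. Latypov and Uitto 3-color constant-degree forests in $O(\log\log n)$ rounds with local memory $n^\delta$. Our results show that, with randomization, this memory can be lowered to $n^{\Theta(1/\log^2\log n)}$ and no further.
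\end{minipage}
\end{center}

\vspace{6mm}
\section{Introduction}

Many fast algorithms in the Massively Parallel Computation (\mpc) model \cite{KSV} rest on graph exponentiation \cite{LW}, in which every node doubles the radius of its known neighborhood in each round. Coloring trees is a clean example. It takes $\Omega(\log n)$ rounds in the \local model \cite{Linial}, whereas Latypov and Uitto \cite{LU} 3-color trees and forests in $O(\log^2\log n)$ \mpc rounds, and in $O(\log\log n)$ rounds if the degree is constant.

These algorithms use machines with $n^\delta$ words of memory. On machines with $S$ words, exponentiation stops at radius $\Theta(\log S)$ even for constant degree. One can then handle $\Theta(\log S)$ layers of a rake-and-compress decomposition per round, which leads to $O(\log_S n+\log\log n)$ rounds. We ask whether large machines are really needed. They are, but the right dependence on $S$ is the square root of $\log_S n$.

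\subsection{The \mpc Model}

The input is a forest with $n$ nodes and maximum degree at most $\Delta$, a constant. Nodes have distinct IDs of $O(\log n)$ bits, which is also the size of a word. There are polynomially many machines. Initially, a node and its incident edges are stored on a \emph{host} machine determined by its ID, and in the end the host outputs the color of the node.

In a round, each machine computes without restriction and then sends messages to machines of its choice. It may store, send and receive at most $S$ words, the \emph{local memory}. As in \cite{LU}, the \emph{global memory} is the total number of words in use. Machines may share random bits. An execution fails if a machine exceeds its limits or the coloring is not proper. An algorithm succeeds \emph{with high probability} (w.h.p.) if it fails with probability at most $1/n$ on every input.

\subsection{Related Works}

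For $S=n^\delta$, Ghaffari, Grunau and Jin \cite{GGJ} gave a randomized $O(\log\log n)$ round algorithm for 4-coloring trees. Grunau, Latypov, Maus, Pai and Uitto \cite{GLMPU} improved \cite{LU} to a deterministic $O(\log\log n)$ round 3-coloring of forests of any degree. This is optimal among component-stable algorithms if the 1-vs-2-cycle conjecture holds \cite{GKU,CDP}. These results treat $\delta$ as a constant and do not determine the dependence on $S$.

Roughgarden, Vassilvitskii and Wang \cite{RVW} proved unconditional $\Omega(\log_S n)$ bounds for problems such as connectivity, using polynomial degree. Our algorithm shows that no such bound holds for randomized coloring of constant-degree forests. They also showed that a superconstant bound for a problem in $\mathsf P$, with $S=n^\delta$ and polynomially many machines, would separate $\mathsf{NC}^1$ from $\mathsf P$. Our lower bound is constant in that regime.

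Coloring constant-degree trees has also been studied in probe models. Brandt, Grunau and Rozho\v{n} \cite{BGR} proved a linear lower bound for deterministic \textsf{VOLUME} algorithms, and noted that their argument fails under randomization. Mitrovi\'c, Rubinfeld and Singhal \cite{MRS} gave a randomized 4-coloring with $n^{1-\Omega(1)}$ probes per query.

We borrow several ideas. The lower bound ends like Linial's \cite{Linial}, by coloring a Ramanujan graph with too few colors. It tracks the spread of an input change in the manner of Cook, Dwork and Reischuk \cite{CDR}, and uses random restrictions \cite{FSS}. The algorithm frees global memory by peeling, as in \cite{LU}. Its splitting of the edges into few nearly regular classes is in the spirit of Alon et al.\ \cite{ANSTV}, and a similar square-root balance occurs in the degree reduction of Barenboim et al.\ \cite{BEPS}.

\subsection{Preliminaries and Notations}

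Logarithms are binary unless a base is shown, and $n$ is sufficiently large throughout. A \emph{point} of a graph is a node or the midpoint of an edge, and we identify an edge with its midpoint. The distance $d(y,z)$ between points is a multiple of $\half$. We write $[y,z]$ for the shortest path between them, ends included, when it is unique.

Let $X$ be a nonempty set of nodes in a tree. Its \emph{radius} $h$ is half the largest distance between two of its nodes, and its \emph{center} $z$ is the midpoint of any pair at that distance. We use the standard fact that every point $y$ satisfies
\begin{equation}\label{eq:center}
\max_{x\in X}d(y,x)=d(y,z)+h .
\end{equation}
In particular, a node $x\in X$ farthest from $y$ has $z\in[y,x]$ and $d(z,x)=h$.

In $O(\log^* n)$ \local rounds with $O(1)$-word messages, one can $(\Delta+1)$-color a constant-degree graph, and 3-color a rooted forest so that siblings have the same color \cite{GPS}.

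\section{Our Contributions and Roadmap}

\fcolorbox{black}{black!2}{\begin{minipage}{0.97\textwidth}
\textbf{Rounds versus memory.} For every constant $\Delta\ge150$ and $\log^9n\le S\le n^{1/\log^2\log n}$, the complexity of 3-coloring forests of maximum degree $\Delta$ w.h.p.\ is $\Theta(\sqrt{\log_S n})$ \mpc rounds. The lower bound allows any global memory, and the algorithm uses $O(n)$ words. (Theorems~\ref{thm:lower} and~\ref{thm:upper})
\end{minipage}}

For example, the complexity at $S=\log^9 n$ is $\Theta(\sqrt{\log n/\log\log n})$. Solving for $S$ shows how far the memory in \cite{LU} can be improved.

\begin{corollary}
Let $\Delta\ge150$ be constant and $\log\log n\le R\le\log^{1/3}n$. To 3-color forests of maximum degree $\Delta$ w.h.p.\ in $O(R)$ rounds, local memory $n^{1/R^2}$ is sufficient and $n^{\Omega(1/R^2)}$ is necessary.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} with $\max(S,\log n)$ in place of $S$. In this range, $n^{\Omega(1/R^2)}$ exceeds every power of $\log n$.
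\end{proof}

Thus the two runtimes $O(\log\log n)$ and $O(\log^2\log n)$ of \cite{LU} require local memory $n^{\Omega(1/\log^2\log n)}$ and $n^{\Omega(1/\log^4\log n)}$, respectively. Our hard inputs are disconnected forests, which the algorithms of \cite{LU,GLMPU} cover. We prove no lower bound under the promise that the input is connected, and we do not show that the additive $\log\log n$ in our runtime is necessary.

Section~\ref{sec:lower} proves the lower bound. It constructs random trees on which no algorithm can keep doubling its radius of knowledge: the radius gains about $\sqrt{\log n\log S}$ per round, and it has to reach $\Omega(\log n)$. Section~\ref{sec:upper} gives the algorithm.

\section{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every constant $c\ge2$ there are constants $\Delta$ and $\varepsilon>0$ such that the following holds for large $n$ and $S\ge\log n$. If an $R$-round \mpc algorithm with local memory $S$ $c$-colors $n$-node forests of maximum degree $\Delta$ w.h.p., then $R+1>\sqrt{\varepsilon\log_S n}$. For $c=3$, one can take $\Delta=150$.
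\end{theorem}

The proof occupies Sections~\ref{sec:trees}--\ref{sec:end}. Suppose that there is such an algorithm with
\begin{equation}\label{eq:fast}
(R+1)^2\log S\le\varepsilon\log n ,
\end{equation}
where $\varepsilon$ is small in terms of $c$. All our inputs have the IDs $1,\dots,n$.

We let machines remember everything. The \emph{state} of a machine consists of its input and all messages it has received, with their senders and rounds. We also extend failing executions. A machine that is about to write to more than $S$ machines writes to none, all messages are delivered, and all outputs lie in $\{1,\dots,c\}$. An \emph{overflow} occurs if a machine hears from more than $S$ machines in one round. On every input, the probability of an overflow or an improper coloring is at most $1/n$.

Fix the random bits and compare two inputs. A machine whose state differs between them sends differing messages to at most $2S$ machines. Hence the number of differing states grows by a factor of at most $2S+1$ per round.

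\subsection{The Hard Trees}\label{sec:trees}

We use the graphs of Lubotzky, Phillips and Sarnak \cite{LPS}. Let $\Delta-1$ and $q$ be primes congruent to $1$ modulo $4$, with $q$ large and $\Delta-1$ a square modulo $q$. Then there is a $\Delta$-regular graph $G$ with $N=q(q^2-1)/2$ nodes and girth at least $2\log_{\Delta-1}q$, all of whose eigenvalues but the largest have absolute value at most $2\sqrt{\Delta-1}$.

Fix such a $\Delta\ge16c^2$; for $c=3$ take $\Delta=150$. By quadratic reciprocity, every large prime $q\equiv1 \pmod{4(\Delta-1)}$ is admissible. By the prime number theorem for progressions, we can arrange that $n^{1/11}\le N\le n^{1/10}$. Put $L=\lfloor\frac1{11}\log_{\Delta-1}q\rfloor$. Then $L=\Theta(\log n)$, $L\le S$, and the girth exceeds $20L$. So within distance $5L$ of any point, $G$ is a tree and its shortest paths are those of the tree. Each geometric argument below takes place in such a region.

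By the eigenvalue bound, a node set $U$ spans at least $\half(\Delta|U|^2/N-2\sqrt\Delta\,|U|)$ edges. Summing over color classes, we see that under every $c$-coloring of $G$, the fraction of monochromatic edges is at least
\begin{equation}\label{eq:mono}
\frac1c-\frac2{\sqrt\Delta}\ge\frac1{2c}.
\end{equation}

Give each edge $e$ of $G$ an independent \emph{lifetime} $\ell(e)$, with $\Pr[\ell(e)\ge x]=\exp(-px)$ for $x\ge0$, where $p=1/(8cL)$. A path that crosses $e$ may continue for a distance of at most $\ell(e)$.

\begin{definition}[Balls]
For a point $z$ and $h\in\{0,\half,1,\dots,L\}$, let $W(z,h)$ be the set of nodes $x$ such that $d(z,x)\le h$ and $\ell(e)\ge d(e,x)$ for every edge $e\in[z,x]$. We call this set a \emph{ball} and $(z,h)$ an \emph{index}.
\end{definition}

The empty set is a ball, and every other ball induces a tree. There are at most $N^2$ indices. The next lemma says that cutting a neighborhood out of a ball yields another ball.

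\begin{lemma}\label{lem:hull}
Let $X\subseteq W(z,h)$ be nonempty, with center $z'$ and radius $h'$. Then $\ell(e)\ge h'+d(e,z')$ for every edge $e\in[z,z']$, and
\[
W(z',h')=\{x\in W(z,h): d(z',x)\le h'\}.
\]
\end{lemma}

\begin{proof}
Let $x'\in X$ be farthest from $z$. By \eqref{eq:center}, $z'\in[z,x']$ and $d(z',x')=h'$. As $x'\in W(z,h)$, this gives the first claim, and also $d(z,z')+h'\le h$.

Now let $x$ be any node with $d(z',x)\le h'$. Then $d(z,x)\le h$. The paths $[z,x]$ and $[z',x]$ differ only in edges $e\in[z,z']$, and these satisfy $\ell(e)\ge h'+d(e,z')\ge d(e,x)$. So $x$ belongs to both balls or to neither.
\end{proof}

It follows that $W(z',h')$ is the smallest ball containing $X$. We call it the \emph{hull} of $X$. It has the same center and radius as $X$. In particular, a nonempty ball is determined by its center and radius. Moreover, the intersection of two balls is a ball, since its hull, if it is nonempty, lies in both.

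A \emph{trim} of a ball $W$ is a maximal ball properly contained in $W$.

\begin{lemma}\label{lem:trim}
A ball of positive radius has at most $\Delta$ trims.
\end{lemma}

\begin{proof}
Let $W$ have center $z$ and radius $h>0$. For each of the at most $\Delta$ points $y$ with $d(y,z)=\half$, let $W^y=\{x\in W:d(y,x)\le h-\half\}$. If $W^y$ has center $z'$ and radius $h'$, then $d(y,z')+h'\le h-\half$ by \eqref{eq:center}. So $W^y$ contains its own hull, and is a ball different from $W$.

It remains to put every nonempty ball $Y\subsetneq W$ inside some $W^y$. Its center $z'$ and radius $h'$ satisfy $d(z,z')+h'\le h$. If $z'\ne z$, take $y\in[z,z']$. If $z'=z$, then $h-h'$ is a positive integer and any $y$ works.
\end{proof}

\subsection{Separating Distant Balls}

Two distant parts of the input could communicate through a machine whose address is agreed on in advance. We exclude this by adding many other trees to the input, which would overload any such machine.

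A \emph{setting} consists of the random bits of the algorithm, a \emph{background} forest of maximum degree at most $\Delta$ on $\{1,\dots,n\}$, and an injection $\varphi$ from $V(G)$ to the isolated nodes of the background. Running the algorithm \emph{on a ball} $W$ means running it on the background together with $\varphi(G[W])$. We say that $W$ \emph{affects} a machine if its final state on $W$ differs from that on $\emptyset$.

Let $\cE_h$ be the event that no machine is affected by two balls $W(z_1,h_1)$ and $W(z_2,h_2)$ with $h_1,h_2\le h$ and $d(z_1,z_2)>2L$. Note that $\cE_h\subseteq\cE_g$ for $g\le h$.

\begin{lemma}\label{lem:setting}
The background and $\varphi$ can be drawn, independently of the lifetimes and of the random bits of the algorithm, so that $\Pr[\cE_L]=1-o(1)$.
\end{lemma}

\begin{proof}
Let $\kappa=\lceil\sqrt{\log n}\rceil$ and $\Lambda=\kappa2^{\kappa+1}S$. By \eqref{eq:fast}, $(R+1)\log\Lambda\le(2\sqrt\varepsilon+\varepsilon)\log n$. So for small $\varepsilon$ we have $\Lambda^{3(R+1)}\le N$.

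Create $\lfloor n/2N\rfloor$ \emph{slots}. Each slot has its own independent lifetimes and a uniformly random index, which together define a ball. It also has an injection from $V(G)$ to the IDs. These injections are uniformly random subject to having disjoint images. Finally, each slot has a Boolean variable that says whether the edges of its ball are present. Every assignment gives a valid input.

All variables start out free. In each stage $r=0,\dots,R$, every free variable independently stays free with probability $\Lambda^{-3}$, and is otherwise fixed to a uniformly random value. With the slots and the random bits given, each state is a function of the free variables. We claim that, except with probability $O(N^2/n)$, the states after $r$ rounds satisfy the following for all $r\le R$.
\begin{itemize}
\item[(i)] Before stage $r$, each depends on at most $\Lambda$ free variables, and at most $n\Lambda^r$ are nonconstant.
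\item[(ii)] After stage $r$, each depends on at most $\kappa$ free variables.
\end{itemize}
For $r=0$, (i) holds because a host has at most $S$ nodes. Given (i), a state keeps more than $\kappa$ of its variables with probability at most $(\Lambda\cdot\Lambda^{-3})^{\kappa+1}\le n^{-2}$. So (ii) fails with probability at most $N/n$.

Assume (i) and (ii) for some $r<R$. Call $m'$ a \emph{potential sender} of machine $m$ if it writes to $m$ in round $r+1$ under some assignment of the free variables. By (ii), it then does so with probability at least $2^{-\kappa}$ under a uniform assignment. Suppose that $m$ has $P\ge2^{\kappa+1}S$ potential senders. The expected number of actual senders is at least $P2^{-\kappa}$ and at most $S+P\Pr[\text{overflow}]$. So a uniform assignment overflows with probability at least $2^{-\kappa-1}$. Overall, the resulting input is independent of the random bits and overflows with probability at most $1/n$. Hence such an $m$ arises with probability at most $2^{\kappa+1}/n\le N/n$.

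If there is no such $m$, every new state is determined by at most $2^{\kappa+1}S$ old states, and thus by $\Lambda$ variables. A machine with a nonconstant state is a potential sender of at most $2^\kappa S$ machines, so the number of nonconstant states grows by a factor of at most $1+2^\kappa S\le\Lambda$. This gives (i) for $r+1$ and proves the claim.

Let the background consist of the slots fixed to ``present''. Let $I$ be the set of IDs not used by any fixed slot, and let $\varphi$ be a uniformly random injection into $I$.

Say that two free slots \emph{clash} if there is a machine whose final state changes when the first alone is added to the background, and also when the second alone is. One slot changes at most $N(2S+1)^R$ final states. By (ii), it clashes with at most $\kappa N(2S+1)^R\le N^2$ others. Each slot stays free with probability at least $1/N$, so by a Chernoff bound there are $\Omega(n/N^2)$ free slots except with probability $1/n$. Therefore, except with probability $O(N^4/n)$, a uniformly random ordered pair of distinct free slots exists and does not clash.

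Condition on the random bits, on the outcomes of all stages, and on the contents of the fixed slots. The random pair still has independent indices, independent lifetimes, and uniformly random disjoint injections into $I$. If $d(z_1,z_2)>2L$, the balls $W(z_1,h_1)$ and $W(z_2,h_2)$ are disjoint and depend on disjoint sets of lifetimes. So their images under $\varphi$ are distributed as the random pair conditioned on having these two indices, an event of probability at least $N^{-4}$. Summing over pairs of indices, $\cE_L$ fails with probability at most $N^4\cdot O(N^4/n)=o(1)$.
\end{proof}

From now on the setting is drawn as in Lemma~\ref{lem:setting}.

\subsection{Marks}

A machine can learn from a message that does not arrive, so it is not enough to follow the messages of one execution. Instead, we record the balls that make a difference to its state.

\begin{definition}[Marks]
For each machine $m$ and $0\le r\le R$, we define a family $A_r(m)$ of balls, called its \emph{marks}. Let $\bar A_r(m)\supseteq A_r(m)$ consist of the nonempty balls $W$ that equal the hull of the union of the members of $A_r(m)$ contained in $W$.
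\begin{itemize}
\item $A_0(m)$ consists of the two-node balls with a node hosted by $m$.
\item $A_{r+1}(m)$ consists of $A_r(m)$ and of every ball $W$ with the following property. For some machine $m'$, we have $W\in\bar A_r(m')$, and the message from $m'$ to $m$ in round $r+1$ differs between $W$ and some trim of $W$. Here silence counts as a message.
\end{itemize}
\end{definition}

All marks have positive radius. Every mark of $m$ contains a ball that affects $m$, namely itself or one of its trims. Whether $W$ is a mark depends only on the setting and on the balls contained in $W$. Hence the marks of radius at most $g$, and also the event $\cE_g$, are determined by the setting and the values $\min(\ell(e),g)$.

\begin{lemma}\label{lem:marks}
Let $Y\subseteq Y'$ be balls. If the state of $m$ after $r$ rounds differs between $Y$ and $Y'$, then some member of $A_r(m)$ is contained in $Y'$ but not in $Y$.
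\end{lemma}

\begin{proof}
For $r=0$ this holds because the two ends of an edge of a ball form a ball, by Lemma~\ref{lem:hull}. Consider $r+1$ rounds. If the states already differ after $r$ rounds, we are done by induction. Otherwise there is a machine $m'$ whose message $\mu(\cdot)$ to $m$ in round $r+1$ satisfies $\mu(Y')\ne\mu(Y)$. Choose a minimal ball $W\subseteq Y'$ with
\[
\mu(W)\ne\mu(W\cap Y).
\]
Clearly $W\not\subseteq Y$. We show that $W\in A_{r+1}(m)$.

Let $W_0$ be the hull of the union of the members of $A_r(m')$ contained in $W$, or $\emptyset$ if there are none. The balls $W_0\subseteq W$ contain the same members of $A_r(m')$, and so do $W_0\cap Y\subseteq W\cap Y$. By induction, $\mu(W_0)=\mu(W)$ and $\mu(W_0\cap Y)=\mu(W\cap Y)$. Minimality gives $W_0=W$, that is, $W\in\bar A_r(m')$.

Let $W'$ be a trim of $W$ that contains $W\cap Y$. By minimality again, $\mu(W')=\mu(W'\cap Y)=\mu(W\cap Y)\ne\mu(W)$.
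\end{proof}

Count the pairs $(m,W)$ such that $W\in A_r(m)$ has radius $h$, and replace the count by $0$ if $\cE_h$ fails. Let $a_r(h)$ be its expectation, and define $\bar a_r(h)$ in the same way from $\bar A_r$. On a ball and its trims, a machine writes to at most $(\Delta+1)S$ machines in a round, by Lemma~\ref{lem:trim}. Therefore
\begin{equation}\label{eq:send}
a_{r+1}(h)\le(\Delta+2)S\cdot\bar a_r(h).
\end{equation}

Radii grow only in the passage from $A_r$ to $\bar A_r$, where a machine combines what it knows. This is where exponentiation would double the radius. The next lemma shows that a gain of $s$ is paid for by a factor of about $\exp(-ps^2/2)$.

\begin{lemma}\label{lem:merge}
For all $r\le R$ and $h\le L$,
\[
\bar a_r(h)\le\sum_{g\le h}2\exp\bigl(-p(h-g)^2/2\bigr)\,a_r(g).
\]
\end{lemma}

\begin{proof}
For each $m$ with $A_r(m)\neq\emptyset$, choose a member of least radius, breaking ties by a fixed order on centers. Call its center $w(m)$ the \emph{anchor} of $m$.

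Assume $\cE_h$, and let $W\in\bar A_r(m)$ have center $z$ and radius $h$. The union of the marks inside $W$ has the same center and radius. So there are marks $W_1,W_2\subseteq W$ and nodes $x_i\in W_i$ with $d(z,x_i)=h$ and $z\in[x_1,x_2]$. Let $W_i$ have center $z_i$ and radius $h_i$. As $x_i$ is a node of $W_i$ farthest from $z$, \eqref{eq:center} gives $z_i\in[z,x_i]$ and $d(z,z_i)=h-h_i$. Hence $z\in[z_1,z_2]$.

Both $W$ and the mark that defines the anchor contain a ball that affects $m$. By $\cE_h$, the centers of these two balls are within distance $2L$. Thus $d(z,w(m))\le4L$, and all the points lie in a tree. Consequently $z\in[z_i,w(m)]$ for some $i\in\{1,2\}$. Charge $(m,W)$ to $(m,W_i)$ for this $i$.

Now fix $g\le h$, put $s=h-g$, and condition on the setting and on all values $\min(\ell(e),g)$. This determines $\cE_g$ and all pairs $(m,W')$ in which $W'\in A_r(m)$ has radius $g$. It also determines the anchors of those machines, because an anchor comes from a mark of least radius. If $\cE_g$ fails, nothing is charged.

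Consider such a pair, and let $z'$ be the center of $W'$. A ball charged to it has radius $h$, and its center $z$ must be the point of $[z',w(m)]$ at distance $s$ from $z'$. So the pair is charged at most once, and $z$ is already determined. By Lemma~\ref{lem:hull}, a charge requires $\ell(e)\ge g+d(e,z')$ for all edges $e\in[z,z']$. Lifetimes are independent and memoryless, so this has conditional probability at most $\exp(-p\sum_e d(e,z'))$. The distances $d(e,z')$ are either $\half,\frac32,\dots$ or $0,1,\dots$, up to $s$. In both cases their sum is at least $s^2/2-1/8$. So the probability is at most $2\exp(-ps^2/2)$. Summing over the pairs and over $g$ proves the lemma.
\end{proof}

\subsection{Coloring the Ramanujan Graph}\label{sec:end}

Call a node of $G$ \emph{bad} if its host $m$ has a ball of radius at least $L/2$ in $\bar A_R(m)$.

\begin{lemma}\label{lem:bad}
The expected number of bad nodes is $o(N)$.
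\end{lemma}

\begin{proof}
Let $\lambda=pL/(2(R+1))\le1$, and put $\Phi_r=\sum_h\exp(\lambda h)a_r(h)$ and $\bar\Phi_r=\sum_h\exp(\lambda h)\bar a_r(h)$. Then $\Phi_0\le2\Delta N$. We have $\lambda s-ps^2/2\le\lambda^2/(2p)$ for all $s$, and there are at most $3L$ possible values of $h-g$. So Lemma~\ref{lem:merge} and \eqref{eq:send} give
\[
\bar\Phi_r\le6L\exp\bigl(\lambda^2/(2p)\bigr)\Phi_r ,\qquad \Phi_{r+1}\le(\Delta+2)S\,\bar\Phi_r .
\]
A machine hosts at most $S$ nodes. The event $\cE_L$ therefore contributes to the expected number of bad nodes at most
\begin{align*}
S\exp(-\lambda L/2)\,\bar\Phi_R
&\le N\bigl(12(\Delta+2)SL\bigr)^{R+1}\exp\Bigl(\frac{(R+1)\lambda^2}{2p}-\frac{\lambda L}2\Bigr)\\
&\le N S^{3(R+1)}\exp\Bigl(-\frac{L}{64c(R+1)}\Bigr).
\end{align*}
Since $L=\Theta(\log n)$, inequality \eqref{eq:fast} with small $\varepsilon$ gives $L/(64c(R+1))\ge4(R+1)\ln S$. The contribution is then at most $N/S=o(N)$. The complement of $\cE_L$ contributes $o(N)$ by Lemma~\ref{lem:setting}.
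\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Color each node $v$ of $G$ with the color $\chi(v)$ that it receives when the algorithm runs on $W(v,L)$.

Let $e=uv$ be an edge with $\ell(e)\ge L$, and let $Y_e=W(e,L-\half)$. For a node $x$ within distance $L$ of $v$, the paths $[v,x]$ and $[e,x]$ have the same edges apart from $e$. Hence
\[
Y_e=\{x\in W(v,L):d(e,x)\le L-\half\}.
\]
Suppose that the color of $v$ on $Y_e$ is not $\chi(v)$, and let $m$ be the host of $v$. By Lemma~\ref{lem:marks}, some $Z\in A_R(m)$ lies in $W(v,L)$ but not in $Y_e$. It contains a node at distance $L$ from $v$. As $\{u,v\}\in A_R(m)$ too, the hull of $Z\cup\{u,v\}$ belongs to $\bar A_R(m)$ and has radius at least $L/2$. So $v$ is bad. The same argument applies to $u$.

Thus, if $e$ is monochromatic under $\chi$, then $\ell(e)<L$, or $e$ has a bad end, or the algorithm colors the input given by $Y_e$ improperly. The expected fraction of edges of the first kind is at most $pL=1/(8c)$. For the second kind it is $o(1)$, by Lemma~\ref{lem:bad} and regularity. For the third it is at most $1/n$, because that input is valid and independent of the random bits. The total is below $1/(2c)$, contradicting \eqref{eq:mono}.
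\end{proof}

\section{Matching Algorithm}\label{sec:upper}

The algorithm has an orientation stage (Section~\ref{sec:orient}) and a coloring stage (Section~\ref{sec:color}). They are preceded by peeling, which frees the memory they need (Section~\ref{sec:memory}).

\begin{theorem}\label{thm:upper}
For every constant $\Delta$ and $\log^9n\le S\le n$, there is a randomized \mpc algorithm with local memory $S$ and $O(n)$ global memory that 3-colors forests of maximum degree $\Delta$ w.h.p.\ in $O(\sqrt{\log_S n}+\log\log n)$ rounds.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:thin}--\ref{lem:peel}.
\end{proof}

We may assume $\Delta\ge3$. Let
\begin{gather*}
B=\lfloor S^{1/4}\rfloor,\qquad t=\bigl\lceil32\sqrt{\log n\log B}\,\bigr\rceil,\qquad D=2^{t/8},\\
K=\lceil2t\log_B\Delta\rceil,\qquad J=2K+\lceil16\log n/t\rceil+1 .
\end{gather*}
Then $B\ge\log^2n$, $t=O(\log n)$ and $D\ge B^4$. Both $K$ and $J$ are $O(t/\log B)=O(\sqrt{\log_S n})$.

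Let $\rho=\Theta(\log B)$ be the largest power of two with $\Delta^{2\rho}\le B$. We move each node to a machine of its own, and return its color to the host at the end. By graph exponentiation, nodes can learn their $\rho$-hop neighborhoods, of size $O(\sqrt B)$, in $O(\log\log n)$ rounds. After that, one \mpc round simulates $\rho$ rounds of a deterministic \local algorithm with $O(1)$-word states.

\subsection{Orientation Stage}\label{sec:orient}

In an oriented forest, a \emph{fork} is a node with at least two outgoing edges. An orientation without forks is a rooting, from which coloring is easy. We settle for an orientation in which every neighborhood contains few forks.

Deleting an edge $e$ splits its tree into two \emph{sides}. Side $0$ contains the end with the smaller ID, and side $1$ contains the other end. For $b\in\{0,1\}$, two distinct edges are \emph{$b$-neighbors} if they are within distance $2t$ and each lies in side $b$ of the other. This relation is symmetric, and an edge has at most $\Delta^{2t}\le B^K$ $b$-neighbors.

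Each edge builds a \emph{history}, an initially empty string over $\{0,1,*\}$. Its \emph{$b$-mates} are its $b$-neighbors with the same history. If the symbol $b$ occurs $k_b$ times in the history, the edge has \emph{budget} $U_b=B^{K+2-k_b}$. Each unordered pair of $b$-neighbors has independent uniform \emph{tags} $\tau_1,\dots,\tau_J\in\{0,\dots,B^K-1\}$. In step $j=1,\dots,J$, all edges that have not stopped do the following simultaneously.

\begin{enumerate}
\item For both $b$, count the $b$-mates whose tag $\tau_j$ is less than $B^{k_b}$.
\item If the count is at most $B/2$ for some $b$, append the least such $b$ to the history. Otherwise append $*$.
\item If $b$ was appended and now $U_b\le D$, stop, and point from side $b$ to side $1-b$.
\end{enumerate}

An edge that has not stopped has $U_0,U_1>D\ge B^4$, and so $k_0,k_1<K$. The symbol $b$ certifies that the number of $b$-mates has dropped, and $*$ certifies that both sides are large. Neither can happen often.

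\begin{lemma}\label{lem:steps}
With probability $1-n^{-\omega(1)}$, every edge has at most $U_b$ $b$-mates at all times, for both $b$, and all edges stop within $J$ steps.
\end{lemma}

\begin{proof}
The tags $\tau_j$ are independent of the histories before step $j$. If an edge has $M$ $b$-mates at that time, its count is binomial with mean $MB^2/U_b$. By Chernoff bounds, except with probability $\exp(-\Omega(B))$, the count exceeds $B/2$ if $M>U_b/B$, and does not if $M\le U_b/(4B)$. Assume this for all edges and steps. Then $b$ is appended only if $M\le U_b/B$. Since sets of mates only shrink, the first claim follows.

We show by induction that an edge with $i$ stars in its history has at least $2^{it/16}$ nodes on each side. When $e$ appends its $i$-th star, it has more than $D/(4B)$ $b$-mates for both $b$, each with $i-1$ stars. At least $D/(8Bt)\ge2^{t/16}$ of them are at the same distance from $e$. Their sides that do not contain $e$ are pairwise disjoint and lie in side $b$ of $e$. This completes the induction. So a history has at most $16\log n/t$ stars and at most $2K$ other symbols.
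\end{proof}

\begin{lemma}\label{lem:thin}
In the event of Lemma~\ref{lem:steps}, every node $x$ has at most $2^{t/4+1}$ forks within distance $t-1$.
\end{lemma}

\begin{proof}
Each such fork is the tail of an edge that is within distance $t$ of $x$ and points away from $x$. We count these edges according to their final histories. No final history is a proper prefix of another, so there are at most $3^J\le2^{t/8}$ of them.

Fix one, ending in $b$, and let $e$ be a counted edge with this history that is farthest from $x$. The node $x$ is in side $b$ of every counted edge $f$ with this history. If $f\ne e$, then $f$ lies in side $b$ of $e$, since otherwise it would be farther from $x$. Also, $e$ lies in side $b$ of $f$ unless $f\in[x,e]$. So $f$ is a $b$-mate of $e$ or one of the at most $t$ edges of $[x,e]$. This leaves at most $D+t\le2^{t/8+1}$ edges per history.
\end{proof}

Telling all mates about a new symbol may take $\Theta(K)$ rounds, so a direct implementation takes $O(JK)=O(\log_S n)$ rounds. We reduce this to $O(J+K)$ by pipelining. A pair with a large tag is not counted until several steps later, and it can be updated with a corresponding delay.

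\begin{lemma}\label{lem:pipeline}
With probability $1-n^{-\omega(1)}$, the orientation stage can be executed in $O(\sqrt{\log_S n}+\log\log n)$ rounds, with $O(B^3)$ local memory and $2^{O(t)}$ words of global memory per node.
\end{lemma}

\begin{proof}
\emph{Creating the pairs.} We give each path with at most $2t+1$ edges a machine, addressed by the IDs of its ends. It learns the path and the $\rho$-hop neighborhoods of both ends. For paths of length $0$, this is graph exponentiation. In the $i$-th round after that, every path of length $(i-1)\rho$ sends its data to the $O(\sqrt B)$ paths that extend it at one end by at most $\rho$ edges. Each new path hears from one prefix and one suffix, which gives it the required data. This takes $O(t/\rho)$ rounds. The machine of a path can tell whether its two end edges are $b$-neighbors, and if so it draws their tags.

\emph{Buckets.} Each edge $e$ has machines $(e,\beta)$ for $0\le\beta<B^K$. They form a tree with root $(e,0)$, in which the parent of $(e,\beta)$ is $(e,\lfloor\beta/B\rfloor)$ for $\beta\geq 1$. Let $|\beta|\le K$ be the depth of $(e,\beta)$. We maintain the following invariant, with time counted from the end of the previous part.
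\begin{quote}
If $e$ performs step $i$, then at time $3i+|\beta|$ the machine $(e,\beta)$ knows the first $i$ symbols of $e$. For each $j\ge i$ and each $b$, it holds the list of $b$-mates of $e$ with $\lfloor\tau_j/B^{k_b}\rfloor=\beta$. Here mates and $k_b$ refer to the histories before step $i$.
\end{quote}
The path machines create the lists for $i=1$ in one round. The lists for $j=i$ at the root are exactly the sets counted in step $i$, so the root can compute the $i$-th symbol.

In the first round after time $3i+|\beta|$, the machine $(e,\beta)$ sends the $i$-th symbol to its children, which is on time for them. It also sends the symbol to $(f,\beta)$ for every listed $f$. Mates have the same $k_b$ and share their tags, so $(f,\beta)$ lists $e$ and sends its own symbol in the same round.

In the second round, $(e,\beta)$ discards the entries whose symbol differs from its own. If its symbol is $b\in\{0,1\}$ and $\beta\ne0$, it moves the remaining $b$-mates to its parent. They arrive at time $3i+|\beta|+2=3(i+1)+(|\beta|-1)$, as the invariant requires. All steps are thus finished by time $3J+K+2$.

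\emph{Memory.} For $j\ge i$, the tags $\tau_j$ are independent of the histories before step $i$. If those histories respect the budgets, a list has expected length at most $U_bB^{k_b-K}=B^2$. There are polynomially many lists, so all have length at most $2B^2$ with probability $1-n^{-\omega(1)}$. A bucket machine then stores, sends and receives $O(JB^2)=O(B^3)$ words per round, and a path machine needs fewer. There are $2^{O(t)}$ machines per node, and $B\le2^t$.
\end{proof}

\subsection{Coloring Stage}\label{sec:color}

Assume the conclusion of Lemma~\ref{lem:thin}. Let $Y$ be the set of nodes reachable from a fork by a directed path with at most two edges. A node of $Y$ is \emph{pinned} if it has an outgoing edge that leaves $Y$. We run the following \local algorithm.

\begin{enumerate}
\item Each node with an outgoing edge picks one out-neighbor as its parent. Compute a 3-coloring $\psi$ of this rooted forest in which siblings have the same color. Also compute a $(\Delta+1)$-coloring of the whole forest, the \emph{schedule}.
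\item Repeat $t-3$ times: remove all unpinned nodes of $Y$ with at most two unremoved neighbors in $Y$.
\item Pinned nodes keep their color under $\psi$. Color the removed nodes in reverse order of removal, breaking ties by the schedule. Each avoids the colors of its neighbors in $Y$ that are pinned or precede it, of which there are at most two.
\item A node outside $Y$ whose parent is in $Y$ avoids the new color of its parent and the color of its children under $\psi$. All other nodes outside $Y$ keep their color under $\psi$.
\end{enumerate}

\begin{lemma}\label{lem:color}
The coloring stage yields a proper 3-coloring in $O(\sqrt{\log_S n}+\log\log n)$ \mpc rounds, using $O(B)$ words per node.
\end{lemma}

\begin{proof}
A pinned node is neither a fork nor an out-neighbor of one. Consider a path $y_0,\dots,y_s$ in $Y$ between distinct pinned nodes. The only outgoing edge of $y_0$ leaves $Y$, so $y_1$ points to $y_0$. Then $y_1$ is not a fork, so it is unpinned and $y_2$ points to $y_1$. Likewise, the last two edges point towards $y_s$. Hence $s\ge4$.

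Suppose that an unpinned node $y$ survives Step~2, and root its component of $Y$ at $y$. In this paragraph, children refer to that rooting. An unpinned node that survives $i\ge2$ iterations has two children that survive $i-1$ iterations, at most one of them pinned. If neither is pinned, each has an unpinned child that survives $i-2$ iterations. If one is pinned, the other has two such children, since pinned nodes are not at distance $3$. So $Y$ has at least $2^{\lfloor(t-3)/2\rfloor}$ nodes within distance $t-3$ of $y$. But each is within distance $2$ of a fork, so there are at most $(1+\Delta+\Delta^2)2^{t/4+1}$ of them. This is a contradiction for large $n$.

Thus Step~3 colors $Y$ properly. Let $u\to v$ be an edge not inside $Y$. Then $u$ is not a fork, so $v$ is its parent. If $v\in Y$, then $u$ avoids the color of $v$ in Step~4. If $v\notin Y$, then $u$ keeps $\psi(u)$, whether or not it is in $Y$, and $v$ either keeps $\psi(v)$ or avoids $\psi(u)$. So the coloring is proper.

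The algorithm takes $O(t+\log^*n)$ \local rounds with $O(1)$-word states, which we simulate $\rho$ at a time.
\end{proof}

\subsection{Linear Global Memory}\label{sec:memory}

The two stages use at most $2^{Ct}$ words per node, for a constant $C$. We run them on a subforest with at most $n/2^{Ct}$ nodes, with all parameters still defined by $n$. We obtain it by alternating peeling and exponentiation, following \cite[Section~3]{LU}.

\begin{lemma}\label{lem:peel}
In $O(\sqrt{\log_S n}+\log\log n)$ rounds, with $O(B)$ local and $O(n)$ global memory, one can find an induced subforest with at most $n/2^{Ct}$ nodes. Any proper 3-coloring of it can be extended to the input within the same bounds.
\end{lemma}

\begin{proof}
A \emph{peeling step} removes all nodes of degree at most $2$, which is at least half of a forest. So $\lceil Ct\rceil$ steps suffice. Let $\eta=\lceil4\log\Delta\rceil$, and first perform $\eta$ steps directly. In phase $i=1,\dots,\log\rho$, the remaining nodes double their known radius to $2^i$, and then simulate $\eta2^i$ peeling steps in $O(1)$ rounds. At least $\eta2^{i-1}$ steps precede phase $i$, so at most $n\Delta^{-2\cdot2^i}$ nodes take part in it. Each uses $O(\Delta^{2^i})$ words. The sum over all phases is $O(n)$, so we can keep all these neighborhoods. Any further steps are simulated with radius $\rho$, in $O(t/\rho)$ rounds.

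To extend a coloring, compute a $(\Delta+1)$-coloring of the input as a schedule. Color the peeled nodes greedily in reverse order, breaking ties by the schedule. Each has at most two colored neighbors at its turn. Undoing a peeling step takes $\Delta+1$ \local rounds, so with the stored neighborhoods this is only a constant factor slower than the peeling.
\end{proof}

\end{document}
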